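# The Minimax Mean Squared Error of Adaptive Data Analysis Is Logarithmic for Gaussian Queries and Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise addition answers $k$ adaptively chosen queries with a mean squared error about $\sqrt k$ times that of a single query. Recent work lowers this factor to a polylogarithm. We determine the factor when the squared error is averaged over the $k$ queries. For jointly Gaussian queries with known covariance and variance at most one, the minimax risk over all mechanisms is $\log k+O(\log\log k)$. For $[-1,1]$-valued statistical queries and $n\ge k^C$ samples, where $C$ is an absolute constant, it is $\Theta((\log k)/n)$. The leading constant is again one if statistical queries are normalized by their variance and their range grows with $k$, up to $k$. The optimal Gaussian mechanism is linear and spends the precision of its data according to a matrix differential equation. In both models we also prove that answering all queries accurately at once forces an error of $\Omega(\log k)$ standard errors, whereas $O(\sqrt{\log k})$ suffices without adaptivity.

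## 1 Introduction

Adaptive data analysis asks how well one sample can answer queries that depend on earlier answers [Dwork et al., 2015]. Differential privacy gives error $\tilde O(k^{1/4}/\sqrt n)$ for $k$ queries and $n$ records [Bassily et al., 2016]. The Sparse Vector Technique (SVT) replaces $k$ by the number $c$ of queries whose answers the analyst fails to guess. Zhu and Wang [2020, Theorem 14] obtain error $O(c^{1/4}\log^{3/4}(k/\delta)/\sqrt n)$ for this Guess-and-Check problem with a Gaussian SVT. They ask how to close the logarithmic gap to a lower bound with the same fourth root.

The fourth-root lower bounds, however, restrict the mechanism. In the Gaussian model of Russo and Zou [2016], the bound of Wang et al. [2016] concerns mechanisms that add noise whose law is announced before the query is chosen. The bound of Nissim et al. [2018] concerns mechanisms that keep every empirical mean close to its population value. Gribelyuk et al. [2026] recently showed that the restrictions matter: a hierarchy of SVT tests achieves error $\mathrm{polylog}(n)/\sqrt n$ for $k\le n$ statistical queries.

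For large samples, the whole price of adaptivity therefore lies in an undetermined polylogarithm. This leaves three questions.

1. What is the minimax risk over all mechanisms, including its leading constant?
2. Is the answer the same for Gaussian queries and for statistical queries on an arbitrary distribution?
3. Can all adaptive queries be answered at once with the non-adaptive error $O(\sqrt{(\log k)/n})$?

We settle the first question for the squared error averaged over the queries. In the Gaussian model the price is $(1+o(1))\log k$ (Theorem 4). The same holds for variance-normalized statistical queries of growing range when $n$ is at least a fixed power of $k$. For $[-1,1]$-valued queries it holds up to a factor $\pi/2$ (Theorem 7). The answer to the third question is no (Theorem 8).

**A remark on novelty.** The closest earlier work is that of Gribelyuk et al. [2026], who first removed the fourth root. Our mechanism uses no hierarchy, threshold tests or privacy analysis. The published lower bounds that we know for unrestricted mechanisms concern the largest error. They are the non-adaptive bound and a bound of order $\sqrt k/n$ [Hardt and Ullman, 2014, Steinke and Ullman, 2015], which is negligible in our regime.

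Several of our tools are borrowed. Splitting a Gaussian observation by adding noise is standard in selective inference [Tian and Taylor, 2018, Rasines and Young, 2023]. Matrix exponential potentials come from online learning [Tsuda et al., 2005]. The use of positive definite functions to compare matrix means follows Bhatia and Parthasarathy [2000]. The lower bound uses the simplest Blaschke–Petkantschin formula [Schneider and Weil, 2008]. To our knowledge, the flow of Lemma 5 and the attack of Lemma 6 are new.

**Symbols and notations.** Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $H^+$ is the pseudoinverse of $H$. We write $C$ and $\kappa$ for positive absolute constants. Their values may differ between statements.

## 2 Preliminary

### 2.1 Adaptive data analysis: Gaussian and statistical queries

In both models below, the analyst knows the population, may be randomized, and learns about the data only through the answers. The mechanism sees each query in full and is otherwise unrestricted.

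**Definition 1** (Gaussian queries). *The mechanism holds $X\sim\mathcal N(\mu,I_d)$ and does not know $\mu$. In round $t\le k$ the analyst submits $u_t\in\mathbb R^d$ with $|u_t|\le1$ and receives an answer $a_t$. The minimax risk is*
$$R(k)=\sup_d\ \inf_{\text{mechanism}}\ \sup_{\mu,\ \text{analyst}}\ \frac1k\sum_{t=1}^k\mathbb E\,(a_t-\langle u_t,\mu\rangle)^2 .$$

**Definition 2** (Statistical queries). *The mechanism holds $n$ independent records from an unknown distribution $\mathcal P$. In round $t\le k$ the analyst submits a function $q_t$ with $|q_t|\le B$ and $\mathrm{Var}_{\mathcal P}(q_t)\le1$. Write $q_t(\mathcal P)$ for its mean. The minimax risk is*
$$R_B(k,n)=\sup_{\text{domain}}\ \inf_{\text{mechanism}}\ \sup_{\mathcal P,\ \text{analyst}}\ \frac1k\sum_{t=1}^k\mathbb E\,(a_t-q_t(\mathcal P))^2 .$$

For $B=1$ the variance condition is automatic and we get the usual model. For non-adaptive queries, the empirical answers have risk at most $1$ and $1/n$ in the two models.

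**Remark** (Averaging does not rescue noise addition). Suppose each answer is $\langle u_t,X\rangle+\mathcal N(0,s^2)$. The analyst asks $k/2$ orthonormal queries and then asks the normalized vector of observed errors $k/2$ times. Each of the latter answers has expected squared bias $k/(2+2s^2)$. The risk is therefore $\Omega(\sqrt k)$ for every $s$.

### 2.2 Splitting a Gaussian observation

We regard $Z\sim\mathcal N(\Lambda\mu,\Lambda)$ as data with precision matrix $\Lambda$. Any part $H$ of this precision can be spent, and the remainder stays fresh.

**Lemma 3** (Splitting). *Let $\Lambda\succ0$, $0\preceq H\preceq\Lambda$ and $Z\sim\mathcal N(\Lambda\mu,\Lambda)$. Using independent noise, let*
$$Y=H\Lambda^{-1}Z+\mathcal N(0,\ H-H\Lambda^{-1}H).$$
*Then $Y\sim\mathcal N(H\mu,H)$ and $Z-Y\sim\mathcal N((\Lambda-H)\mu,\Lambda-H)$, and the two are independent.*

*Proof.* The noise covariance is positive semidefinite because $M\succeq M^2$ for $M=\Lambda^{-1/2}H\Lambda^{-1/2}$. The pair $(Y,Z)$ is Gaussian with $\mathbb EY=H\mu$ and $\mathrm{Cov}(Y)=\mathrm{Cov}(Y,Z)=H$. All claims follow. ∎

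## 3 Main results

### 3.1 The minimax risk for Gaussian queries

**Theorem 4.** *For all $k\ge C$,*
$$\log k-5\log\log k-C\ \le\ R(k)\ \le\ \log k+\log\log k+C .$$

The proofs are in Appendices A and B. We first describe the mechanism and the attack.

The mechanism keeps an estimate $\hat\mu$ and a symmetric matrix $A$ that records the precision spent in each direction. Its potential is $(\hat\mu-\mu)^\top e^A(\hat\mu-\mu)$. On a query $u$, it spends precision at a matrix rate proportional to $K$ and pulls $\hat\mu$ toward the new measurement at rate $K$.

We need three things from $K$. The pull must lower the potential by the squared error on $u$. The trace of $e^A$ must grow only linearly, so that $A$ grows only logarithmically. Finally $K$ must be positive semidefinite, since spent precision cannot be recovered. One choice has all three properties.

**Lemma 5** (The spending rate). *For a symmetric matrix $A$ and a vector $u$, the equation*
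$$e^AK+Ke^A-\int_0^1e^{rA}Ke^{(1-r)A}\,dr=uu^\top \tag{1}$$
*has a unique solution $K=K(A,u)$. It is smooth in $A$ and satisfies $K\succeq0$ and $\mathrm{tr}(e^AK)=|u|^2$.*

We state the mechanism for the following *sequential form* of the model. In round $t$ the analyst chooses $\mu_t\in\mathbb R$ and $u_t\in\mathbb R^t$ with $|u_t|\le1$. The mechanism receives $u_t$ and $X_t=\mu_t+z_t$, where $z_t$ is a fresh standard normal. The target is $\langle u_t,(\mu_1,\dots,\mu_t)\rangle$.

Definition 1 reduces to this form by Gram–Schmidt orthogonalization of the queries. The past depends on $X$ only through the earlier basis directions, so the noise in a new direction is fresh. If a query brings no new direction, the mechanism generates a dummy coordinate with mean zero.

---

**Algorithm 1** Precision flow

**Input:** Number of queries $k\ge3$. Set $p=1/\log k$ and $v=2+\log(1+k/p)$. Start with empty vectors $\hat\mu,Z$ and empty matrices $A,\Lambda$.

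For $t=1,\dots,k$:

1. Receive $u_t$ and $X_t$, and draw $y=X_t+\mathcal N(0,v-1)$. Append $y$ to $\hat\mu$ and $X_t-y/v$ to $Z$. Append the diagonal entry $\log p$ to $A$ and the diagonal entry $1-1/v$ to $\Lambda$.
2. Solve $A'(s)=K(A(s),u_t)$ on $[0,1]$ from $A(0)=A$. Write $K(s)=A'(s)$ and $H=(A(1)-A(0))/v$.
3. Draw $Y$ from $(Z,\Lambda,H)$ as in Lemma 3. Set $Z\leftarrow Z-Y$ and $\Lambda\leftarrow\Lambda-H$.
4. Solve $\hat\mu'(s)=K(s)\,(H^+Y-\hat\mu(s))$ on $[0,1]$ from $\hat\mu(0)=\hat\mu$.
5. **Output** $a_t=\int_0^1\langle u_t,\hat\mu(s)\rangle\,ds$. Set $A\leftarrow A(1)$ and $\hat\mu\leftarrow\hat\mu(1)$.

---

**Remark** (One repeated query). Suppose the same unit query is asked throughout. At total time $s$, in its direction, $e^A=p+s$ and $K=1/(p+s)$. The estimate is then the running average of independent measurements, and the $t$-th has precision about $1/(vt)$. The logarithm in Theorem 4 is the sum of this harmonic series. Lemma 5 gives the same accounting when the matrices do not commute.

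For the lower bound, the analyst uses the mechanism's own answers to flatten the mechanism's posterior. Fix dimensions $D_1>\dots>D_{J+1}=d\ge3$. Draw $\mu\sim\mathcal N(0,kI_{D_1})$ and set $F_1=\mathbb R^{D_1}$. Phase $j=1,\dots,J$ of a *subspace attack* has three steps.

1. Ask queries that depend only on the affine subspace $F_j$.
2. Compute a point $x_j\in F_j$ from $F_j$ and the answers.
3. Draw $F_{j+1}$ uniformly among the $D_{j+1}$-dimensional affine subspaces of $F_j$ that contain both $x_j$ and $\mu$.

**Lemma 6** (Precision cannot be reused). *For every mechanism and every subspace attack,*
$$\sum_{j=1}^J(D_j-D_{j+1})\,\mathbb E\,|\mu-x_j|^{-2}\ \le\ \Big(1+\frac1k\Big)\frac d{d-2}.$$

**Remark.** If every $x_j$ has squared error $s^2$ per coordinate and the dimension falls slowly, the left side is about $s^{-2}\log(D_1/d)$. This is the harmonic series of the upper bound again.

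### 3.2 Statistical queries

Let $\rho_B=\max\{\sqrt{2/\pi},\ \Pr[|\mathcal N(0,1)|\le B]\}$.

**Theorem 7.** *For all $k\ge C$, $1\le B\le k$ and $n\ge k^C$,*
$$\rho_B^2\,(\log k-5\log\log k)-C\ \le\ n\,R_B(k,n)\ \le\ \log k+\log\log k+C .$$
*In this range, $R_1(k,n)=\Theta((\log k)/n)$. If $B\to\infty$ with $k$, then $R_B(k,n)=(1+o(1))(\log k)/n$.*

The mechanism is not told the covariances of the queries. It estimates them on a small part of the sample and runs Algorithm 1 on the rest. Appendix C justifies this with a central limit theorem in total variation that holds under adaptivity.

### 3.3 Application to simultaneous accuracy and Guess-and-Check

For non-adaptive queries, a union bound gives simultaneous error $O(\sqrt{(\log k)/n})$. Lemma 6 shows that adaptivity at least squares this logarithm.

**Theorem 8.** *Let $k\ge C$. Suppose that, for every population and analyst, a mechanism answers all $k$ queries within $\alpha$ with probability at least $1/2$.*

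*(a) For Gaussian queries in dimension at least $k$, we have $\alpha\ge\kappa\log k$.*

*(b) For $[-1,1]$-valued statistical queries on the domain $\mathbb R^k$ with $n\ge k^C$, we have $\alpha\ge\kappa(\log k)/\sqrt n$.*

**Remark** (Guess-and-Check). A mechanism that tolerates $c$ wrong guesses must answer $c$ queries that come with arbitrary guesses. So for $c\ge C$ and $n\ge c^C$, Guess-and-Check on an unrestricted domain has error at least $\kappa(\log c)/\sqrt n$, whether or not it uses SVT.

Algorithm 1 alone may make a large error on a few queries. We can prevent this by treating its answers as guesses and checking them with the following result.

**Theorem 9** (Gribelyuk et al., 2026, Theorem 1.2). *For $\alpha,\delta\in(0,1)$, there is a mechanism that answers $k$ adaptive $[0,1]$-valued statistical queries on a finite domain, all within $\alpha$ with probability at least $1-\delta$. It uses $(\sqrt k/\alpha+1/\alpha^2)\,\mathrm{polylog}(2k/(\alpha\delta))$ samples.*

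**Corollary 10.** *Let the domain be finite, $B=1$, $k\ge C$ and $n\ge k^C$. There is a mechanism whose risk is at most $(\log k+\log\log k+C)/n$ and whose largest error is at most $\mathrm{polylog}(n)/\sqrt n$ with probability at least $1-1/n$.*

*Proof.* Run Theorem 9, with rescaled queries, on $\lfloor n/\log k\rfloor$ records with $\delta=1/n$. This gives intervals in $[-1,1]$ of length $\mathrm{polylog}(n)/\sqrt n$ that all contain their targets with probability at least $1-1/n$. Run Theorem 7 on the other records and project each answer onto its interval.

Each of the two mechanisms can regard the other as part of the analyst, so both guarantees hold. Projection onto an interval that contains the target does not increase the error. The failure event adds at most $4/n$ to the risk, and the smaller sample adds $O(1/n)$. ∎

## 4 Discussion

**What is sharp.** Theorems 4 and 7 concern the squared error averaged over the rounds. Wang et al. [2016] use the largest per-round mean squared error. Our lower bound applies to their criterion, but our upper bound does not. For the largest realized error, Theorems 8 and 9 leave a polylogarithmic gap, so the exact rate of Guess-and-Check remains open.

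**What is assumed.** The exponent $C$ in Theorem 7 is large and we have not optimized it. Algorithm 1 solves differential equations in at most $k\times k$ matrices, and we do not analyze their numerical discretization. We make no claim about differential privacy or about nonlinear low-sensitivity queries.

## 5 Conclusion

For Gaussian queries with known covariance, adaptivity multiplies the minimax average squared error by $(1+o(1))\log k$. For bounded statistical queries with polynomially many samples, the factor is $\Theta(\log k)$. Both bounds come from tracking precision direction by direction. A mechanism can spend it along a harmonic series, and an analyst can force it to.

## A Proof of Theorem 4: the upper bound

*Proof of Lemma 5.* Work in an eigenbasis of $A$, with eigenvalues $\lambda_i$. The left side of (1) multiplies the entry $K_{ij}$ by
$$e^{(\lambda_i+\lambda_j)/2}\,g\Big(\frac{\lambda_i-\lambda_j}2\Big),\qquad g(y)=2\cosh y-\frac{\sinh y}y,\qquad g(0)=1 .$$
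Since $g>0$, this linear map is invertible. It depends smoothly on $A$, so its inverse does too. The solution is
$$K_{ij}=\frac{u_ie^{-\lambda_i/2}\cdot u_je^{-\lambda_j/2}}{g((\lambda_i-\lambda_j)/2)} .$$
The diagonal entries give $\mathrm{tr}(e^AK)=|u|^2$.

Call $f$ positive definite if all matrices $(f(y_i-y_j))_{ij}$ are positive semidefinite. It remains to show that $1/g$ is positive definite. The function $\mathrm{sech}$ is positive definite, because
$$\mathrm{sech}(y_i-y_j)=2e^{y_i}e^{y_j}\int_0^\infty \exp(-re^{2y_i})\exp(-re^{2y_j})\,dr$$
is a Gram matrix. Positive definiteness is preserved by rescaling the argument, by nonnegative mixtures, and by products (Schur's theorem). Hence
$$\tau(y)=\frac{\tanh y}y=\int_0^1\mathrm{sech}^2(ry)\,dr$$
is positive definite. As $0<\tau\le1$, we may expand
$$\frac1{g(y)}=\frac{\mathrm{sech}\,y}2\sum_{m\ge0}\Big(\frac{\tau(y)}2\Big)^m ,$$
and every term is positive definite. ∎

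We now show that, in the sequential form, Algorithm 1 satisfies
$$\sum_{t=1}^k\mathbb E\,(a_t-\langle u_t,\mu\rangle)^2\le k\,v\,(1+p). \tag{2}$$
This suffices, because $v(1+p)=\log k+\log\log k+O(1)$.

**Step 1: the precision suffices.** Put $W(s)=e^{A(s)}$. The derivative of the matrix exponential is $W'=\int_0^1e^{rA}Ke^{(1-r)A}dr$. Lemma 5 therefore gives
$$W'=WK+KW-u_tu_t^\top,\qquad \mathrm{tr}\,W'=\mathrm{tr}(WK)=|u_t|^2\le1. \tag{3}$$
Since $K\succeq0$, we always have $A\succeq(\log p)I$, so every eigenvalue of $W$ is at least $p$. By (3), $\mathrm{tr}(W-pI)\le k$ throughout the run. Every eigenvalue of $W$ thus lies in $[p,p+k]$. In particular the solution in line 2 stays in a compact set and exists on all of $[0,1]$.

The updates maintain $\Lambda=I-\big(I+A-(\log p)I\big)/v$ at the end of each round. Hence
$$\Lambda\succeq\Big(1-\frac{1+\log(1+k/p)}v\Big)I=\frac Iv ,$$
and line 3 always has $0\preceq H\preceq\Lambda$.

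**Step 2: the measurements are fresh.** Let the *history* consist of the analyst's coins and choices, and all values $y$ and $Y$ drawn so far. It determines $A$, $\Lambda$, $\hat\mu$ and all answers. We claim that $Z\sim\mathcal N(\Lambda\mu,\Lambda)$ given the history.

Line 1 is Lemma 3 applied to $X_t$ with precision $1$ and $H=1/v$. It preserves the claim, and $y-\mu_t\sim\mathcal N(0,v)$ given the earlier history. In line 3 the matrix $H$ is determined by the history. So Lemma 3 again preserves the claim, and $Y\sim\mathcal N(H\mu,H)$ given the earlier history.

**Step 3: one round.** Condition on the history after line 1. Write $u=u_t$ and $e(s)=\hat\mu(s)-\mu$. The function $K(s)$ is continuous and positive semidefinite, with integral $vH$. So $\ker H\subseteq\ker K(s)$, which gives $K(s)H^+H=K(s)$. Line 4 becomes
$$e'=-Ke+KH^+(Y-H\mu). \tag{4}$$

Let $M(s)=\sqrt v\int_0^sK(r)^{1/2}\,d\beta(r)$ for a standard Brownian motion $\beta$. Then $M(1)\sim\mathcal N(0,v^2H)$, so by Step 2 we may couple $M(1)=v(Y-H\mu)$. Gaussian conditioning gives
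$$\mathbb E[M(s)\mid Y]=\Big(\int_0^sK(r)\,dr\Big)H^+(Y-H\mu).$$
Let $\tilde e$ solve $d\tilde e=-K\tilde e\,ds+dM$ with $\tilde e(0)=e(0)$. By linearity $\mathbb E[\tilde e(s)\mid Y]$ solves (4), so it equals $e(s)$.

The matrix $\Sigma(s)=\mathbb E\,\tilde e(s)\tilde e(s)^\top$ satisfies $\Sigma'=-K\Sigma-\Sigma K+vK$. Together with (3), this yields
$$\frac d{ds}\mathrm{tr}(W\Sigma)=\mathrm{tr}\big((W'-WK-KW)\Sigma\big)+v\,\mathrm{tr}(WK)=-u^\top\Sigma u+v|u|^2 .$$
The error of the answer is $\int_0^1\langle u,e(s)\rangle\,ds$. Integrate the last display and apply Jensen's inequality, both to the time average and to $e=\mathbb E[\tilde e\mid Y]$. We obtain
$$\mathbb E\big[(a_t-\langle u,\mu\rangle)^2+e(1)^\top W(1)e(1)\big]\le e(0)^\top W(0)e(0)+v. \tag{5}$$

**Step 4: summing.** The potential $e^\top We$ starts at zero and is nonnegative. By Step 2, line 1 raises its expectation by $pv$ in each round. Summing (5) over the rounds gives (2). ∎

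## B Proofs of the Gaussian lower bounds

### B.1 Proof of Lemma 6

We need one geometric fact. Let $x\in\mathbb R^m$ have density $f$, and let $V$ be a uniformly random $m'$-dimensional linear subspace containing $x$. Then, given $V$, the density of $x$ on $V$ is proportional to $f(x)|x|^{m-m'}$.

To see this, write $x=r\omega$ with $|\omega|=1$. The law of $(r,\omega,V)$ is proportional to $f(r\omega)r^{m-1}dr$ times the rotation-invariant probability on pairs $\omega\in V$. That probability is also obtained by drawing $V$ uniformly and then $\omega$ uniformly in $V$. Lebesgue measure on $V$ is proportional to $r^{m'-1}dr\,d\omega$, which proves the fact.

Condition on $X$ and the mechanism's coins. Then $\mu$ is Gaussian with some mean $\bar x$ and precision $(1+1/k)I$. Each $x_j$ is a function of $F_1,\dots,F_j$. Apply the fact successively to $\mu-x_j$ inside $F_j$. Given $F_1,\dots,F_{J+1}$, the density of $\mu$ on $F_{J+1}$ is then
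$$f(\mu)\ \propto\ \exp\Big(-\frac{1+1/k}2|\mu-\bar x|^2\Big)\prod_{j=1}^J|\mu-x_j|^{D_j-D_{j+1}} .$$

Let $\Delta$ be the Laplacian on $F_{J+1}$, and let $\Pi$ be the projection onto its direction space. For any point $x$, in $F_{J+1}$ or not,
$$\Delta\log|\mu-x|=\frac d{|\mu-x|^2}-\frac{2|\Pi(\mu-x)|^2}{|\mu-x|^4}\ge\frac{d-2}{|\mu-x|^2}.$$
Since $\Delta f/f=\Delta\log f+|\nabla\log f|^2$, it follows that
$$\frac{\Delta f}f\ \ge\ -\Big(1+\frac1k\Big)d+(d-2)\sum_{j=1}^J\frac{D_j-D_{j+1}}{|\mu-x_j|^2}. \tag{6}$$

The function $f$ is smooth away from the points $x_j$. Near these points $\nabla f$ is bounded and $\Delta f$ is integrable. At infinity $f$ and its derivatives have Gaussian decay. The divergence theorem therefore gives $\int\Delta f=0$. Integrating (6) against $f$ and then removing the conditioning proves the lemma. ∎

### B.2 Proof of Theorem 4: the lower bound

Let $L=\log k$, and set
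$$J=\lfloor(L-1)(L-5\log L)\rfloor,\qquad D_1=\lfloor k/L^3\rfloor,\qquad D_{j+1}=D_j-\lceil D_j/L\rceil .$$
We have $D_{j+1}+L\ge(1-1/L)(D_j+L)$. Hence $D_{J+1}+L\ge e^{-J/(L-1)}k/L^3\ge L^2$, and $d=D_{J+1}\ge L$ for large $k$.

In phase $j$ the analyst fixes an orthonormal basis of the direction space of $F_j$. It asks each basis vector $r_j=\lfloor k/(JD_j)\rfloor$ times. This uses at most $k$ queries, and any remaining rounds are filled with an arbitrary unit query. Since $k/(JD_j)\ge L$,
$$r_j(D_j-D_{j+1})\ge\Big(1-\frac1L\Big)\frac k{JL}.$$

Let $x_j$ be the point of $F_j$ whose inner product with each basis vector is the average answer to that vector. By convexity, the total squared error in phase $j$ is at least $r_j|\mu-x_j|^2$.

Put $s_j=\mathbb E|\mu-x_j|^2$, which we may assume finite. Jensen's inequality gives $1/s_j\le\mathbb E|\mu-x_j|^{-2}$. By Cauchy–Schwarz and Lemma 6,
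$$\sum_jr_js_j\ \ge\ \frac{\big(\sum_j\sqrt{r_j(D_j-D_{j+1})}\big)^2}{\sum_j(D_j-D_{j+1})/s_j}\ \ge\ \frac{(1-1/L)(1-2/L)}{1+1/k}\cdot\frac{kJ}L .$$
The right side is at least $k(L-5\log L-C)$. This bounds the risk averaged over the prior on $\mu$, and hence the worst-case risk. ∎

### B.3 Proof of Theorem 8(a)

For later use, we assume only that all answers are within $\alpha$ with probability at least $1/4$, when $\mu$ is drawn from the prior of the attack.

Let $b$ be a power of two with $(\log k)/8<b\le(\log k)/4$. Let $J=\lfloor(\log_2k)/4\rfloor$ and $D_j=b\,2^{J+1-j}$. For large $k$ we have $d=b\ge4$ and $D_1\le k$. Any further coordinates of $\mu$ are set to zero.

In phase $j$, split the direction space of $F_j$ into $D_j/b$ orthogonal blocks of dimension $b$. Ask a $1/2$-net of the unit sphere of each block, of size at most $5^b$. The total number of queries is at most $2^{J+1}5^b\le k$.

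For any $y$ in the direction space, some block carries at least a fraction $b/D_j$ of $|y|^2$. So the queries $u$ of this phase satisfy
$$\max_u|\langle u,y\rangle|\ge\tfrac12\sqrt{b/D_j}\,|y| .$$
Choose $x_j\in F_j$ to minimize the largest discrepancy between $\langle u,x_j\rangle$ and the answer to $u$. If all answers are within $\alpha$, then $|\langle u,\mu-x_j\rangle|\le2\alpha$ for all these $u$. In that case $|\mu-x_j|^2\le16\alpha^2D_j/b$.

Each term in Lemma 6 is therefore at least $b/(128\alpha^2)$, and the right side is at most $4$. We conclude that $\alpha^2\ge Jb/512\ge\kappa^2\log^2k$. ∎

## C From Gaussian queries to statistical queries

Throughout this appendix $k$ is large and $n\ge k^{1000}$.

### C.1 The lower bounds in Theorems 7 and 8(b)

Take $\mathcal P=\mathcal N(\mu/\sqrt n,I)$. The scaled sample mean is sufficient for $\mu$ and has law $\mathcal N(\mu,I)$. So the holder of $X$ can generate $n$ records from $\mathcal P$ without knowing $\mu$.

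Replace a unit query $u$ by $q(x)=\psi(\langle u,x\rangle)$, where $\psi$ is either the sign function or truncation to $[-B,B]$. Both choices are admissible in Definition 2.

Let $h(y)=\mathbb E\,\psi(y+\mathcal N(0,1))$. Then $h(0)=0$ and $|h''|\le1$. The slope $\rho=h'(0)$ is $\sqrt{2/\pi}$ for the sign and $\Pr[|\mathcal N(0,1)|\le B]$ for the truncation. Thus
$$\big|\sqrt n\,q(\mathcal P)-\rho\langle u,\mu\rangle\big|\le|\mu|^2/\sqrt n .$$
Multiplying answers by $\sqrt n/\rho$ therefore turns a mechanism for statistical queries into one for Gaussian queries.

Under the priors of Appendix B, $\mathbb E|\mu|^4\le3k^4$. Section B.2 and the triangle inequality in $L^2$ give
$$\sqrt{nR_B(k,n)}\ge\rho_B\sqrt{\log k-5\log\log k-C}-2k^2/\sqrt n .$$
This is the lower bound of Theorem 7.

Also $|\mu|^2\le4k^2$ with probability at least $3/4$. So a mechanism as in Theorem 8(b) yields Gaussian answers that are all within $(\sqrt n\,\alpha+4k^2/\sqrt n)/\rho$ with probability at least $1/4$. Section B.3 now proves Theorem 8(b). ∎

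### C.2 A local limit lemma

Put $b=n^{0.01}$, so that $b\ge k^{10}$. Write $\phi_G$ for the density of $\mathcal N(0,G)$.

**Lemma 11.** *Let $n/2\le m\le n$. Let $V_1,\dots,V_m\in\mathbb R^k$ be i.i.d. and centered, with covariance $\Gamma$. Suppose that every coordinate is bounded by $2k$ and has variance at most one. Let $f$ be the density of $m^{-1/2}\sum_iV_i+\mathcal N(0,I/k)$. Then for $|w|\le b$,*
$$f(w)\ge(1-n^{-0.3})\,\phi_{\Gamma+I/k}(w).$$

*Proof.* We use Lindeberg's replacement method with relative errors. Let $N_i\sim\mathcal N(0,\Gamma)$ be independent, and define
$$F(y)=e^{-k|w-y|^2/2},\qquad T_i=m^{-1/2}\Big(\sum_{j\le i}V_j+\sum_{j>i}N_j\Big),\qquad h_i=\mathbb EF(T_i).$$
The ratio of the two densities is $h_m/h_0$. By Jensen's inequality, $h_i\ge e^{-k(b^2+k)/2}\ge e^{-b^3}$.

Expand $F(T_i)$ and $F(T_{i-1})$ to second order around
$$U=T_i-V_i/\sqrt m=T_{i-1}-N_i/\sqrt m .$$
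The expectations of the two Taylor polynomials agree, so only the remainders matter. We always have $|V_i|\le b^2$. By coordinatewise subgaussian tail bounds, the event $\{|U|\le b^2,\ |N_i|\le b^2\}$ fails with probability at most $e^{-b^{3.5}}$.

On this event, along both Taylor segments, $|\nabla\log F|\le b^3$ and $F$ is within a factor $2$ of $F(U)$. Since $\nabla^2\log F=-kI$, each remainder is at most
$$2b^{15}m^{-3/2}F(U)\le4b^{15}m^{-3/2}F(T_i).$$
Off this event, we use that the third directional derivatives of $F$ are everywhere $O(k^{3/2})$. By Cauchy–Schwarz, the two remainders contribute
$$O(k^3m^{-3/2}e^{-b^{3.5}/2})\le m^{-3/2}h_i .$$
Hence $|h_i-h_{i-1}|\le10b^{15}m^{-3/2}h_i$. Multiplying over $i$ gives $h_m/h_0\ge1-10b^{15}/\sqrt m\ge1-n^{-0.3}$. ∎

### C.3 The upper bound in Theorem 7

**The mechanism.** Set aside $k$ batches of $\lfloor n/k^2\rfloor$ records. The remaining sample $S$ has size $m\ge n(1-1/k)$. Let $\eta=n^{-0.45}$ and $\gamma=\sqrt{1+2/k}$. Round $t$ has four steps.

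1. On batch $t$, compute the empirical mean $\bar q_t$ of $q_t$ and the empirical covariances $\hat\Gamma_{st}=\hat\Gamma_{ts}$ of $q_s$ and $q_t$ for $s\le t$. Let $G=\hat\Gamma+I/k$, a $t\times t$ matrix that extends the previous one.
2. If $G\not\succeq I/(2k)$ or $G_{tt}>\gamma^2$, abort and answer $0$ from now on. Otherwise let $\ell_t$ be the last row of the Cholesky factor of $G$.
3. Draw $\xi_t=\sqrt m\,q_t(S)+\mathcal N(0,1/k)$, where $q_t(S)$ is the mean on $S$. Define $X_t$ by $\langle\ell_t,(X_1,\dots,X_t)\rangle=\xi_t$.
4. Give $u_t=\ell_t/\gamma$ and $X_t$ to Algorithm 1. Multiply its reply by $\gamma/\sqrt m$, and output the projection of the result onto $[\bar q_t-\eta,\bar q_t+\eta]$.

Let $\Gamma$ be the covariance matrix of the queries under $\mathcal P$. Let $E$ be the event that every estimate in step 1 is within $\eta$ of its population value. Batch $t$ is independent of $q_1,\dots,q_t$, so Hoeffding's inequality gives $\Pr[E^c]\le n^{-3}$. On $E$ we have $\|\hat\Gamma-\Gamma\|\le k\eta$, and there is no abort.

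**An ideal experiment.** Put $w_t=\xi_t-\sqrt m\,q_t(\mathcal P)$. In the ideal experiment we instead generate $w_t=\langle\ell_t,(z_1,\dots,z_t)\rangle$, with $z_t$ a fresh standard normal. Everything else is unchanged, so $\Pr[E^c]\le n^{-3}$ here too. After an abort, let the remaining $w_t$ be independent standard normals in both experiments.

Define $\mu_t$ by $\langle\ell_t,(\mu_1,\dots,\mu_t)\rangle=\sqrt m\,q_t(\mathcal P)$. In the ideal experiment $X_t=\mu_t+z_t$. This is the sequential form of Section 3.1, with the batches counted among the analyst's coins. On $E$, the projection does not increase the error. So by (2), the variable
$$\mathcal L=\mathbf 1_E\cdot\frac nk\sum_t(a_t-q_t(\mathcal P))^2$$
has ideal expectation at most $(n/m)\gamma^2v(1+p)=\log k+\log\log k+O(1)$. In both experiments $0\le\mathcal L\le4n\eta^2=4n^{0.1}$.

**Comparing the experiments.** Let $\omega$ collect the batches and the coins of the analyst and of Algorithm 1. It has the same law in both experiments and is independent of $S$. Given $\omega$, the query $q_t$ and row $t$ of $G$ are functions of $w_1,\dots,w_{t-1}$.

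Fix $(\omega,w)\in E$ with $|w|\le b$. This fixes all the queries. In the real experiment, the density of $w$ given $(\omega,S)$ is the product of the $k$ noise densities in step 3. Averaging over $S$ gives the density $f(w)$ of Lemma 11 for these fixed queries. In the ideal experiment, the product of the conditional densities is $\phi_G(w)$.

Both $G$ and $\Gamma+I/k$ are at least $I/(2k)$, and they differ by at most $k\eta$ in operator norm. Hence
$$\big|\log\phi_G(w)-\log\phi_{\Gamma+I/k}(w)\big|=O\big(k^3\eta(1+b^2)\big)\le n^{-0.4}.$$
With Lemma 11, this gives $f(w)\ge(1-2n^{-0.3})\phi_G(w)$.

In the ideal experiment, $|w|\le\sqrt{2k}\,|z|$ on $E$. So the set of pairs $(\omega,w)$ just considered has ideal probability at least $1-2n^{-3}$. The two laws of $(\omega,w)$ are therefore within $n^{-1/4}$ in total variation.

Since $\mathcal L$ is a function of $(\omega,w)$, its real expectation exceeds its ideal expectation by at most $4n^{-0.15}$. Finally, every error is at most $2B+1\le3k$. So $E^c$ contributes at most $9k^2n^{-2}$ to $n$ times the risk. This completes the proof of Theorem 7. ∎
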